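\documentclass[onecolumn]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\Epost}{\E_{\mathrm{posterior}}}
\newcommand{\EW}{\E_{\mathrm{WABC}}}

\title{A Parity Proof of the Quadratic Bias of Wasserstein ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation with the Wasserstein distance (WABC) keeps a parameter when its simulated sample lies within a threshold $\delta$ of the data.
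Tanaka, Sannai, Kobayashi and Hamada showed that the bias of the resulting expectations is $C\delta^2+\mathcal{O}(\delta^3)$.
The known arguments integrate a multivariate Taylor expansion over Euclidean balls and then divide two series.
We replace this calculation by one observation: for small $\delta$, the WABC expectation is the restriction of an even $C^3$ function of one real variable.
The same few lines give the acceptance rate, allow repeated data points, and cover the Wasserstein distance of every order.
We also make the smoothness hypothesis precise, since an example shows that smoothness for each parameter separately is not enough.
\end{abstract}

\section{Introduction}
Many statistical models are easy to simulate although their likelihood is hard to evaluate.
Given data $\bx$, approximate Bayesian computation (ABC) treats such a model by repeating the step
\begin{align*}
  \text{draw }&~\theta\text{ from the prior and }\by\sim p(\cdot|\theta),\\
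  \text{keep }&~\theta\text{ if } d(\bx,\by)\le\delta .
\end{align*}
\citet{Bernton2019} took $d$ to be the Wasserstein distance and proved that this method, WABC, recovers the posterior as $\delta\to0$.
In their work on B\'ezier simplex fitting, \citet[Theorem~3]{Tanaka2021} found the rate for the 2-Wasserstein distance:
\begin{align}
  \EW[h(\theta)]=\Epost[h(\theta)]+C_h(\bx)\delta^2+\mathcal{O}(\delta^3).
  \label{goal}
\end{align}

Their proof splits the acceptance region into Euclidean balls and repeats on each ball a calculation of \citet{Barber2015}.
That calculation finds the terms of the numerator and denominator of $\EW[h(\theta)]$ one by one.
Yet \eqref{goal} only asserts that an expansion exists and has no linear term.

In this paper we obtain both facts without computing any term.
For small $\delta$, the left side of \eqref{goal} is the value at $t=\delta$ of
\[
  R(t)=\frac{\int_B F_h(\bx+t\bu)\,d\bu}{\int_B F_1(\bx+t\bu)\,d\bu},
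\]
where $F_1,F_h$ are $C^3$ functions and $B$ is the unit ball of a norm.
The formula makes sense for negative $t$ too, and $R$ is even because $B=-B$.
So \eqref{goal} is Taylor's theorem for $R$.
The paper contributes the following:
\begin{itemize}
  \item In Section~\ref{sec:wabc}, we state the bias (Theorem~\ref{th:bias}) and the acceptance rate (Theorem~\ref{th:accept}) for every order of the Wasserstein distance, with repeated data points allowed. The extension to other orders was suggested without proof by \citet{Tanaka2021}.
  \item In Section~\ref{sec:examples}, we check the hypothesis on their two test models and show that its purely pointwise reading makes \eqref{goal} false.
  \item In Appendix~\ref{app:proof}, we prove both theorems, using no earlier result on ABC.
\end{itemize}

\section{Approximate Bayesian Computation}\label{sec:abc}
This section fixes the notation and recalls the existing routes to \eqref{goal}.

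\subsection{Bayesian Model}
A sample of $n$ points of $\R^M$ is written as one vector $\by=(\by_1,\dots,\by_n)\in\R^q$, where $q=nM$.
For $\sigma\in S_n$, put $\by_\sigma=(\by_{\sigma(1)},\dots,\by_{\sigma(n)})$.
The prior $\pi$ is a probability measure.
The likelihood $p(\by|\theta)$ is a probability density in $\by$, jointly measurable in $(\by,\theta)$, and satisfies
\begin{align}
  p(\by_\sigma|\theta)=p(\by|\theta)\qquad(\sigma\in S_n),
  \label{exch}
\end{align}
as it does for i.i.d.\ points.
Following \citet{Barber2015}, we integrate out the parameter at the start.

\begin{definition}[integrated likelihood]
For a measurable function $g(\theta)$, let
\[
  F_g(\by)=\int g(\theta)\,p(\by|\theta)\,\pi(d\theta).
\]
\end{definition}

Thus $F_1$ is the marginal density of the sample.
The data $\bx$ are fixed, and the posterior is assumed to exist, that is, $0<F_1(\bx)<\infty$.
Bayes' rule reads $\Epost[h(\theta)]=F_h(\bx)/F_1(\bx)$.

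\begin{definition}[Wasserstein distance]
Fix $1\le r\le\infty$, and let $|\cdot|$ be the Euclidean norm on $\R^M$.
The $r$-Wasserstein distance between two samples is
\begin{align}
  \dW(\bx,\by)=\min_{\sigma\in S_n}\|\by-\bx_\sigma\|,
  \qquad\text{where}\quad
  \|\by\|=\Big(\frac1n\sum_{i=1}^n|\by_i|^r\Big)^{1/r}.
  \label{wass}
\end{align}
For $r=\infty$, we set $\|\by\|=\max_i|\by_i|$.
We write $B=\{\bu\in\R^q:\|\bu\|\le1\}$, and $|B|$ for its volume.
\end{definition}

The WABC posterior is the law of an accepted parameter, so
\begin{align}
  \EW[h(\theta)]=\frac{\int h(\theta)\,a_\delta(\theta)\,\pi(d\theta)}{\int a_\delta(\theta)\,\pi(d\theta)},
  \qquad
  a_\delta(\theta)=\int_{\dW(\bx,\by)\le\delta}p(\by|\theta)\,d\by .
  \label{wabc}
\end{align}
The denominator is the acceptance probability $p_{\mathrm{accept}}$.
We call $h$ \emph{admissible} if the two expectations in \eqref{goal} are not divergent.
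Precisely, $F_{|h|}(\bx)<\infty$, and $\int|h|\,a_\delta\,d\pi<\infty$ for some $\delta>0$, and hence for all smaller $\delta$.

\subsection{Existing Proofs}
The two theorems below are quoted for comparison only.

\paragraph{The Euclidean expansion.}
When ABC uses the Euclidean distance on $\R^q$, its bias is known in closed form.

\begin{theorem}[{\citealp[Lemma~3.6]{Barber2015}}]\label{th:barber}
Let the prior have a density and let $\int|h|\,d\pi<\infty$.
For almost every $\bx$ with $F_1(\bx)>0$ near which $F_1$ and $F_h$ are $C^3$, Euclidean ABC has bias
\[
  \frac{\Delta F_h(\bx)-\Epost[h(\theta)]\,\Delta F_1(\bx)}{2(q+2)F_1(\bx)}\,\delta^2+\mathcal{O}(\delta^3).
\]
\end{theorem}

Its proof expands $F_h$ in $q$ variables, cancels the linear term, diagonalizes the Hessian, evaluates the second moment of the ball and bounds the remainder.
It then divides the expansions obtained for $F_h$ and $F_1$.

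\paragraph{The passage to the Wasserstein distance.}
For $r=2$ and pairwise distinct data, \citet{Tanaka2021} show that a small Wasserstein ball is a disjoint union of $n!$ Euclidean balls.
They carry out the above expansion on each ball, add the results using \eqref{exch}, and divide.
The shortest route that we can assemble from the literature combines Theorem~\ref{th:barber} with a later result, stated here for a model without local parameters.

\begin{theorem}[{\citealp[Lemma~2.1 and Theorem~2.2]{Luciano2025}}]\label{th:luciano}
Let $r=2$ and let $\bx_1,\dots,\bx_n$ be pairwise distinct.
For small $\delta$, the WABC posterior equals the Euclidean ABC posterior with threshold $\sqrt n\,\delta$.
\end{theorem}

\paragraph{Drawbacks.}
Once written out, both routes contain the whole calculation behind Theorem~\ref{th:barber}.
It uses the rotational symmetry of the ball, and so is tied to $r=2$.
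Both routes also exclude repeated data points, which the statement of \eqref{goal} does not.

\paragraph{Ideas that we reuse.}
The reduction to a single ball (Lemma~\ref{lem:ball}) is the idea of \citet{Tanaka2021} and \citet{Luciano2025}.
We only index the balls by their centers instead of by permutations.
Reading ABC as an average of the likelihood over perturbed data is due to \citet{Wilkinson2013}.
\citet{Spiliopoulos2018} expands the ABC posterior in the threshold for ellipsoids, and shows that the first derivative vanishes.
Extending a spherical mean to an even function of the radius is a classical device for the wave equation \citep[Chapter~5]{Folland1995}.
Our simplification is to apply this device to the whole quotient \eqref{wabc}.

\section{Bias and Acceptance Rate of Wasserstein ABC}\label{sec:wabc}
The hypothesis needs a word first.
\citet{Tanaka2021} ask for the likelihood to be three times continuously differentiable in the data.
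They use the same wording to quote Theorem~\ref{th:barber}, whose hypothesis in the original (Assumption~A of \citealp{Barber2015}) is that $F_1$ and $F_h$ are $C^3$.
We adopt this meaning.

\begin{theorem}\label{th:bias}
Let $1\le r\le\infty$, let $h$ be admissible, and let $F_1$ and $F_h$ be $C^3$ near $\bx$.
Then there is a constant $C_h(\bx)$, independent of $\delta$, such that as $\delta\downarrow0$,
\[
  \EW[h(\theta)]=\Epost[h(\theta)]+C_h(\bx)\delta^2+o(\delta^3).
\]
In particular, \eqref{goal} holds.
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

One may instead read the hypothesis as smoothness of $p(\cdot|\theta)$ for each $\theta$.
With no control in $\theta$, \eqref{goal} is then false, as model (c) of Section~\ref{sec:examples} shows.
The original proof uses such control tacitly: it bounds the Taylor remainder by the maximum of the third derivatives, and then integrates the remainder against $\pi$ and $h\pi$.
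Whenever that bound is integrable, Theorem~\ref{th:bias} applies, by the next statement.

\begin{proposition}\label{prop:pointwise}
Let $h$ be admissible, and let $V$ be an open ball centered at $\bx$.
Suppose that for $\pi$-almost every $\theta$, the function $p(\cdot|\theta)$ is $C^3$ on $V$ with third partial derivatives bounded by $K(\theta)$, where $\int(1+|h|)K\,d\pi<\infty$.
Then $F_1$ and $F_h$ are $C^3$ near $\bx$.
\end{proposition}

This proposition only compares the two readings, and the proof of Theorem~\ref{th:bias} does not use it.
It is verified in Appendix~\ref{app:pointwise}.
The acceptance rate comes from the denominator in the same proof.

\begin{theorem}\label{th:accept}
Let $1\le r\le\infty$, let $F_1$ be continuous at $\bx$, and let $N$ be the number of distinct vectors among the $\bx_\sigma$, $\sigma\in S_n$.
Then, as $\delta\downarrow0$,
\[
  p_{\mathrm{accept}}=N\,F_1(\bx)\,|B|\,\delta^q\,(1+o(1)).
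\]
\end{theorem}

For $r=2$, the set $\delta B$ is the Euclidean ball of radius $\sqrt n\,\delta$, and for distinct data $N=n!$.
This gives the formula in Theorem~4 of \citet{Tanaka2021}.
If the data values have multiplicities $m_1,\dots,m_k$, their factor $n!$ must be replaced by $N=n!/(m_1!\cdots m_k!)$.

\paragraph{Remark.}
Theorem~\ref{th:bias} does not require the value of $C_h(\bx)$, but it is easy to recover.
The proof gives $C_h(\bx)=R''(0)/2$, with $R$ as in the Introduction.
By the coordinate symmetries of $B$, we have $|B|^{-1}\int_B\bu\bu^\top d\bu=\kappa I$ for some $\kappa>0$.
Differentiating $R$ twice yields
\begin{align}
  C_h(\bx)=\kappa\,\frac{\Delta F_h(\bx)-\Epost[h(\theta)]\,\Delta F_1(\bx)}{2F_1(\bx)} .
  \label{const}
\end{align}
For $r=2$ we have $\kappa=n/(q+2)$, in agreement with Theorems~\ref{th:barber} and~\ref{th:luciano}.

\section{Examples}\label{sec:examples}
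We now test the hypothesis on three models with $M=1$ and $h(\theta)=\theta$.
The first two are the ones that \citet{Tanaka2021} simulated.
In all three, $h$ is admissible.

\paragraph{(a) Gaussian.}
Take the prior $N(0,1)$ and i.i.d.\ points from $N(\theta,1)$.
With $s=\sum_i y_i$,
\[
  F_1(\by)\propto\exp\Big(-\frac12\sum_i y_i^2+\frac{s^2}{2(n+1)}\Big),
  \qquad
  F_h(\by)=\frac{s}{n+1}F_1(\by).
\]
Both functions are smooth.
For $r=2$, formula \eqref{const} gives $C_h(\bx)=-\dfrac{n\sum_i x_i}{(n+2)(n+1)^2}$.

\paragraph{(b) Uniform.}
Take the same prior and i.i.d.\ points uniform between $0$ and $\theta$.
When all $y_i$ are positive,
\[
  F_g(\by)=\frac1{\sqrt{2\pi}}\int_{\max_i y_i}^\infty g(\theta)\,\theta^{-n}e^{-\theta^2/2}\,d\theta
  \qquad(g=1,h).
\]
So Theorem~\ref{th:bias} applies to positive data whose maximum is attained only once.
Here $p(\cdot|\theta)$ is discontinuous, and the pointwise reading would not cover the model.

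\paragraph{(c) A smooth likelihood with linear bias.}
Take $n=1$, the datum $x=0$, the prior density $e^{-\theta}$ on $(0,\infty)$, and the centered normal likelihood with variance $2\theta$.
Each $p(\cdot|\theta)$ is $C^\infty$.
The functions $F_1$ and $F_h$ are continuous, and their Fourier transforms are
\[
  \int_0^\infty e^{-\theta\xi^2}e^{-\theta}d\theta=\frac1{1+\xi^2},
  \qquad
  \int_0^\infty\theta\, e^{-\theta\xi^2}e^{-\theta}d\theta=\frac1{(1+\xi^2)^2}.
\]
Hence $F_1(y)=\frac12e^{-|y|}$ and $F_h(y)=\frac14(1+|y|)e^{-|y|}$.
The posterior mean is $\frac12$, while
\[
  \EW[\theta]=\frac12+\frac{\int_0^\delta ye^{-y}dy}{2\int_0^\delta e^{-y}dy}=\frac12+\frac\delta4+\mathcal{O}(\delta^2).
\]
Therefore no proof can derive \eqref{goal} from pointwise smoothness and finite expectations alone.

\section{Conclusion}
We have derived the quadratic bias of WABC from two symmetries.
Permuting the sample reduces the acceptance region to one ball, and reflecting that ball makes the WABC expectation even in the threshold.
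The multivariate expansion, the diagonalization, the moment integral and the division of series are no longer needed, and neither is the restriction to $r=2$.
As in the earlier work, the result concerns fixed data, models with a density, and thresholds small enough to separate the balls.
That range shrinks when two data points are close, so an estimate uniform in the data would be a useful next step.

\appendix

\section{Proof}\label{app:proof}

\subsection{Definition}
\begin{definition}[rearrangements of the data]
Let $X=\{\bx_\sigma:\sigma\in S_n\}$, a set of $N$ points.
Let $\delta_0>0$ be half the least $\|\cdot\|$-distance between two different points of $X$, with $\delta_0=\infty$ if $N=1$.
\end{definition}

\subsection{Lemma}
\begin{lemma}\label{lem:ball}
For $0<\delta<\delta_0$ and every $\theta$, we have $a_\delta(\theta)=N\delta^q\int_B p(\bx+\delta\bu|\theta)\,d\bu$.
\end{lemma}

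\begin{proof}
By \eqref{wass}, the acceptance region is the union of the $N$ balls $\bz+\delta B$, $\bz\in X$.
They are disjoint because $\delta<\delta_0$.
The map $\by\mapsto\by_\sigma$ carries $\bx+\delta B$ onto $\bx_\sigma+\delta B$, and it preserves volume and, by \eqref{exch}, the likelihood.
So each ball has the same probability as $\bx+\delta B$.
Now substitute $\by=\bx+\delta\bu$.
\end{proof}

\subsection{Theorems}
\begin{proof}[Proof of Theorem~\ref{th:bias}]
Let $g$ be $1$ or $h$.
Since $h$ is admissible, Lemma~\ref{lem:ball} and Fubini's theorem give, for small $\delta>0$,
\begin{align}
  \int g\,a_\delta\,d\pi=N\delta^qA_g(\delta),
  \qquad\text{where}\quad
  A_g(t)=\int_B F_g(\bx+t\bu)\,d\bu .
  \label{key}
\end{align}
Consider $A_g(t)$ for $t$ of either sign near $0$.
It is $C^3$, because $F_g$ is $C^3$ and $B$ is compact.
It is even, by the substitution $\bu\mapsto-\bu$.
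Also $A_g(0)=|B|F_g(\bx)$, and in particular $A_1(0)>0$.

Hence $R=A_h/A_1$ is an even $C^3$ function near $0$, with $R(0)=\Epost[h(\theta)]$.
By \eqref{wabc} and \eqref{key}, $R(\delta)=\EW[h(\theta)]$.
Evenness gives $R'(0)=R'''(0)=0$, so Taylor's theorem reads
\[
  R(\delta)=R(0)+\tfrac12R''(0)\,\delta^2+o(\delta^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:accept}]
Identity \eqref{key} uses no smoothness, and for $g=1$ it says $p_{\mathrm{accept}}=N\delta^qA_1(\delta)$.
By continuity of $F_1$ at $\bx$, we have $A_1(\delta)\to|B|F_1(\bx)>0$.
\end{proof}

\section{The Pointwise Hypothesis}\label{app:pointwise}
\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Fix $\delta>0$ with $\int|h|\,a_\delta\,d\pi<\infty$, and shrink $V$ so that $V\subset\bx+\delta B$.
Let $P_\theta$ be the second-order Taylor polynomial of $p(\cdot|\theta)$ at $\bx$.
Below, $c_1,c_2,c_3$ depend only on $V$.
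By Taylor's theorem, $p(\cdot|\theta)-P_\theta$ and its partial derivatives up to order three are bounded on $V$ by $c_1K(\theta)$.
Therefore
\[
  \int_V|P_\theta(\by)|\,d\by\le a_\delta(\theta)+c_2K(\theta).
\]
All norms on the polynomials of degree at most two are equivalent.
It follows that $p(\cdot|\theta)$ and its partial derivatives up to order three are bounded on $V$ by $c_3\,(a_\delta(\theta)+K(\theta))$.
This bound is integrable against $(1+|h|)\,\pi$.
By dominated convergence, $F_1$ and $F_h$ may be differentiated three times under the integral sign on $V$, and the derivatives are continuous.
\end{proof}

\end{document}
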